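# On-line load balancing without history: when greedy is optimal and what memory buys

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the on-line assignment of temporary weighted tasks to $n$ processors, with restricted assignment, unknown durations and no preemption. When all task types are allowed, the optimal competitive ratio is $\Theta(\sqrt n)$, while the greedy algorithm, which looks only at current loads, has ratio $\Theta(n^{2/3})$. We ask how much of the past a deterministic algorithm must remember in order to close this gap. We first prove that greedy is $O(\sqrt{n\log_n T})$-competitive if no task stays for more than $T\ge n$ events. In particular, it is $O(\sqrt n)$-competitive on instances of polynomial length. We then show that, on instances of length at most $T$, for any $T\ge n^9$, every algorithm that sees only the current loads has ratio $\Omega(\min\{n^{2/3},\sqrt{n\log_n T}\})$. Hence greedy is optimal in this class, up to a constant factor. For unrestricted length and $1\le b\le\sqrt n$ bits of additional memory, we determine the best ratio to be $(n^2/b)^{1/3}$, up to a factor $O(\log^{1/3}n)$. Finally, we prove that, with all task types and unrestricted length, every sub-greedy\* algorithm of Crescenzi et al. (2007) has ratio $\Omega(n^{2/3})$.

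*Keywords:* Greedy algorithm; Load balancing; Memoryless algorithm; On-line algorithm

## 1. Introduction

In on-line load balancing, tasks have to be distributed among $n$ processors as they arrive, so as to keep the largest load small. We study *temporary tasks* with *restricted assignment* and *no preemption*, that is:

- A task has a weight and a type, which is the set of processors able to serve it.
- On arrival, the task is placed on one of these processors, and it is never moved.
- Its weight counts towards the load of that processor until it leaves, at a time not known in advance.

The cost is the largest load over all processors and all times. It is compared with the cost of the best off-line assignment.

In the *general case*, every nonempty set of processors is a possible type. Azar, Broder and Karlin [3] proved that the greedy algorithm then has competitive ratio $\Theta(n^{2/3})$, and that every algorithm has ratio $\Omega(\sqrt n)$. The latter bound also holds for instances of polynomial length [9]. It is matched by the Robin-Hood algorithm [5], which records the order in which processors became heavily loaded. Greedy is known to be optimal for $n\le5$ [2]. Other guarantees are available when durations are known [5] or predicted [4].

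Crescenzi, Gambosi, Nicosia, Penna and Unger [8] showed that greedy can often be repaired. Their *sub-greedy* algorithm runs greedy on a subgraph of the graph that joins types to processors. Their *sub-greedy\** algorithm splits the types into classes and runs sub-greedy on each class separately. They obtain a constant ratio for linear hierarchies of servers and ratio $O(\sqrt n)$ for arbitrary hierarchies. They also point out an attractive feature of sub-greedy: it keeps no history.

This suggests the question studied here: *what is history worth?* An algorithm that sees only current loads might conceivably match Robin-Hood in the general case. If it cannot, we would like to know how much has to be remembered, and how long an instance must be before memory makes a difference. Our answers, all for deterministic algorithms, are as follows.

- **On instances of polynomial length, history is worth only a constant factor in the general case.** Greedy is $O(\sqrt{n\log_nT})$-competitive whenever no task lasts for more than $T\ge n$ events (Theorem 3). It reaches ratio $\Omega(n^{2/3})$ only on instances of length $n^{\Omega(n^{1/3})}$.
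- **Without history, greedy is optimal in the general case**, up to a constant factor, for every bound $T\ge n^9$ on the length (Corollary 12). This holds even against algorithms that inspect the loads of all processors.
- **For unrestricted length, $b\le\sqrt n$ bits improve the ratio by a factor of about $b^{1/3}$** (Theorems 6 and 9). In particular, ratio $O(\sqrt n)$ in the general case requires $\Omega(\sqrt n)$ bits.
- **Separate classes do not help in the general case.** For unrestricted length, every sub-greedy\* algorithm has ratio $\Omega(n^{2/3})$, whatever the number of classes (Theorem 13).

Table 1 compares these results with the earlier bounds known to us. Our lower bounds use only tasks of equal weight with two eligible processors.

**Table 1.** Deterministic competitive ratios in the general case ($T\ge n^9$, $1\le b\le\sqrt n$).

| | This paper | Previous bounds |
|---|---|---|
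| Greedy, length $\le T$ | $\Theta(\min\{n^{2/3},\sqrt{n\log_nT}\})$ | $\Omega(\sqrt n)$, $O(n^{2/3})$ [3,9] |
| Best memoryless algorithm, length $\le T$ | $\Theta(\min\{n^{2/3},\sqrt{n\log_nT}\})$ | $\Omega(\sqrt n)$, $O(n^{2/3})$ [3,9] |
| Best algorithm with $b$ bits | $\Omega((n^2/b)^{1/3})$, $O((n^2\log n/b)^{1/3})$ | $\Omega(\sqrt n)$, $O(n^{2/3})$ [3] † |
| Best sub-greedy\* algorithm | $\Theta(n^{2/3})$ | $\Omega(\sqrt n)$, $O(n^{2/3})$ [3] |

† Given the optimum, Robin-Hood [5] with a raised threshold has ratio $n/b$, up to logarithmic factors.

We borrow the notion of a rich processor, and the use of an ordered list of rich processors, from [5]. Our adversary keeps every task that a heavily loaded processor accepts, an idea that goes back to the $\Omega(\sqrt n)$ lower bounds of [3,6,9]. Trade-offs between memory and load have been studied for random balls-into-bins processes [1,7]. There the algorithm cannot see the loads, whereas here it sees them for free.

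*Paper road map.* Section 1.1 fixes the notation. Section 2 analyzes greedy on short-lived tasks, and Section 3 presents an algorithm with small memory. Section 4 proves the lower bound for algorithms with bounded memory. Section 5 deals with sub-greedy\*, and Section 6 lists some open problems.

### 1.1. Preliminaries and notation

Let $P$ be a set of $n\ge2$ processors. A *task* is a pair $(x,w)$, where the *type* $x$ is a nonempty subset of $P$ and the *weight* $w$ is positive. A *pair* is a type with two elements. In the *unweighted* case all weights are 1.

An *instance* $\sigma$ is a sequence of commands, each of which creates or deletes one task. Its *length* is the number of commands. *Time* $h$ is the moment after the first $h$ commands, and the *duration* of a task is the number of times at which it is alive. Thus no duration exceeds the length.

We write $l_h(p)$, or simply $l(p)$, for the load of $p$ at time $h$ under the on-line algorithm. We write $l_{\mathcal A}(\sigma)$ for the cost of algorithm $\mathcal A$ and $\mathsf{opt}(\sigma)$ for the optimal off-line cost. The algorithm is *strictly $r$-competitive* on a class of instances if $l_{\mathcal A}(\sigma)\le r\cdot\mathsf{opt}(\sigma)$ throughout the class. All our ratios are strict; Remark 14 discusses additive constants.

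The *greedy* algorithm assigns a task to a least loaded processor of its type, breaking ties arbitrarily. The only earlier result used in our proofs is that its cost is $O(n^{2/3})\cdot\mathsf{opt}(\sigma)$ on every weighted instance [3].

**Definition 1** *(Memory).* A deterministic algorithm *uses $b$ bits* if every sequence of past commands can be given a *state* in $\{0,1\}^b$ such that the processor chosen for a new task depends only on the task, the current loads of all processors, and the state. The algorithm is *memoryless* if $b=0$.

The definition does not restrict how the state is computed, which makes the lower bound stronger.

**Definition 2** *(Sub-greedy and sub-greedy\* [8]).* Partition the types into *classes*, and fix a nonempty set $U(x)\subseteq x$ for each type $x$. The *$\kappa$-load* of a processor is its load due to tasks of class $\kappa$. The *sub-greedy\** algorithm assigns a task of type $x$ and class $\kappa$ to a processor of $U(x)$ with least $\kappa$-load. If there is only one class, it is the *sub-greedy* algorithm.

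Greedy and sub-greedy are memoryless when ties are broken by a fixed order.

## 2. Greedy on short-lived tasks

**Theorem 3.** *Let $T\ge n$. On weighted instances in which every task has duration at most $T$, the greedy algorithm is strictly $O(\min\{n^{2/3},\sqrt{n\log_nT}\})$-competitive.*

The idea is the following. When greedy gives a task to a highly loaded processor, the processor chosen by the optimum is highly loaded too. Few processors can be highly loaded at once. Hence one processor can climb much further only if many others climb and then fall back, and this multiplies the time needed at each level.

**Lemma 4.** *Under the hypotheses of Theorem 3, for every real $k\ge4$, the cost of greedy is at most*
$$\Big(\frac nk+(2k+1)(2\log_kT+1)\Big)\mathsf{opt}(\sigma).$$

**Proof.** Scale the weights so that $\mathsf{opt}(\sigma)=1$, and let $o(t)$ be the processor of task $t$ in an optimal assignment. Every weight is at most 1, and the total weight alive at any time is at most $n$.

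Call a processor *rich* if its load is at least $n/k$. At any time, at most $k$ processors are rich. A *spell* is a processor together with a maximal interval of times during which it is rich. Put
$$a_j=n/k+j(2k+1).$$

Suppose that some processor has load at least $a_J$ at time $h^*$, where $J\ge0$ is an integer. For $0\le j\le J$, let $W_j$ be the set of times in $[h^*-(J-j)T,\,h^*]$. Call a spell a *$j$-spell* if it contains a time of $W_j$ at which its processor has load at least $a_j$. Let $N_j$ be the number of $j$-spells.

Clearly $N_J\ge1$. Since a command starts at most one spell,
$$N_0\le n+JT\le(J+1)T\le 2^JT.$$
We claim that
$$kN_{j+1}\le N_j\qquad(0\le j<J).\tag{1}$$

Let $e$ be a $(j+1)$-spell of a processor $p$. Choose a time $h_e\in W_{j+1}$ in $e$ with $l_{h_e}(p)\ge a_{j+1}$, and let $h'$ be the last earlier time with $l_{h'}(p)<a_j$. Then $l_{h'+1}(p)<a_j+1$. So the tasks that are on $p$ at time $h_e$ and were created after time $h'+1$ have total weight more than $2k$.

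Discard those tasks $t$ for which $o(t)$ is rich at time $h_e$. They are all alive at that time, so they weigh at most $k$ in total. The remaining tasks form a set $S_e$ of weight more than $k$. The sets $S_e$ are pairwise disjoint, because a task of $S_e$ is assigned to the processor of $e$ during $e$.

Let $t\in S_e$ be created by command $h+1$. Then $h'<h<h_e$, and the greedy rule gives
$$l_h(o(t))\ge l_h(p)\ge a_j.$$
The bound on durations gives $h_e-h\le T$, so $h\in W_j$. Therefore $h$ lies in a $j$-spell $f$ of $o(t)$. We charge the weight of $t$ to $f$.

Since $o(t)$ is not rich at time $h_e$, the first time after the end of $f$ lies in $[h+1,h_e]$, and $t$ is alive at that time. Thus all tasks charged to $f$, from all the sets $S_e$, are alive at one common time and lie on one processor in the optimal assignment. Their total weight is at most 1. This proves (1).

It follows that $k^J\le2^JT$. Since $k/2\ge\sqrt k$, we obtain $J\le2\log_kT$. The cost of greedy is therefore less than $a_{\lfloor2\log_kT\rfloor+1}$. □

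**Proof of Theorem 3.** Let $\mu=\log_nT\ge1$. If $\mu>n^{1/3}$, the bound of [3] applies. Otherwise take $k=4\sqrt{n/\mu}\ge4n^{1/3}$. Then $\log_kT\le3\mu$, and Lemma 4 bounds the ratio by
$$\tfrac14\sqrt{n\mu}+9\sqrt{n/\mu}\cdot7\mu\le64\sqrt{n\mu}.\qquad\square$$

## 3. Greedy with a little memory

Greedy can be viewed as keeping the processors in a list sorted by decreasing load, and choosing the last eligible one. We now allow the list to be slightly out of order. Only the displaced processors have to be remembered.

### 3.1. The lazy greedy algorithm...

Fix an integer $s$ with $0\le s\le\sqrt n-1$, and put
$$k=(n(s+1))^{1/3},\qquad g=1+\frac{k}{s+1},\qquad A=gk+1,\qquad\eta_j=A+g(k-j).$$
Since $A=n/k+k+1$ and $k\le\sqrt n$, we have $n/k<A\le3n/k$.

Write $p\succ q$ if $l(p)>l(q)$, or if the loads are equal and $p$ has the smaller index. *Sorting* means arranging in decreasing order of $\succ$. In a list $q_1,\dots,q_n$, the processor $q_j$ is *late* if $q_j\succ q_i$ for some $i<j$.

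**Definition 5** *(Lazy greedy algorithm).* The algorithm keeps a list $q_1,\dots,q_n$ of the processors, initially sorted. It assigns a new task to the last processor of its type in the list.

After each command, if all loads are zero, it sorts the list. Otherwise it finds the number $\lambda=2^i$, $i\in\mathbb Z$, such that the largest current load lies in $(A\lambda,2A\lambda]$, and performs three steps.

1. Move the processors of load at most $A\lambda$ to the end of the list and sort them. The others keep their relative order; let $R$ be their number.
2. While there is $j<R$ with $q_{j+1}\succ q_j$ and $l(q_j)\le\lambda\eta_j$, swap $q_j$ and $q_{j+1}$ for the least such $j$.
3. If more than $s$ processors are late, sort the whole list.

Step 2 terminates because each swap removes an inversion. The algorithm needs no knowledge of the optimum, and for $s=0$ it is the greedy algorithm.

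### 3.2. ... and its analysis

**Theorem 6.** *The lazy greedy algorithm uses at most $2s\lceil\log_2(n+1)\rceil$ bits. It is strictly $12\,(n^2/(s+1))^{1/3}$-competitive for weighted tasks.*

**Proof.** The processors that are not late appear in sorted order. Hence the loads, together with the names and positions of the at most $s$ late processors, determine the list. This gives the memory bound. The new state can be computed from the old state and the loads before and after the command.

Multiplying all weights by a power of two does not change the decisions of the algorithm. We may thus assume $1/2<\mathsf{opt}(\sigma)\le1$, and it suffices to show that no load exceeds $2A$. In this proof, a processor is *rich* if its load exceeds $A$. Fewer than $k$ processors are rich at any time.

Fix an optimal assignment. Consider a sequence $q_1,\dots,q_R$ of $R<k$ distinct processors. Let $e_j(p)$ be the weight of the tasks currently on $p$ that the optimum assigns outside $\{q_1,\dots,q_j\}$. Then
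$$e_{j-1}(p)\le e_j(p)+1\qquad\text{and}\qquad l(p)\le e_j(p)+j.\tag{2}$$
Call the sequence *safe* if it has the following properties.

**S1** For every $j\le R$, we have $e_j(q_j)\le\eta_{j-1}$.

**S2** The positions $1,\dots,R$ can be partitioned into intervals, called *blocks*, so that every block $[i,i']$ satisfies $e_{i'}(q_i)\le\eta_{i'}+1$.

We call $q_i$ the *head* of the block $[i,i']$. By (2) and $g\ge1$, the inequality in S2 remains true when a block with at least two positions loses its last position.

**Lemma 7.** *A safe sequence stays safe under each of these operations:*

(a) *swapping $q_j$ and $q_{j+1}$, if $l(q_j)\le\eta_j$;*

(b) *removing a processor of load at most $A$;*

(c) *appending a processor of load at most $A+1$, if $R+1<k$.*

**Proof.** (a) Let $p=q_j$ and $q=q_{j+1}$ before the swap. Among the functions $e_i$, only $e_j$ changes. After the swap,
$$e_{j+1}(p)\le l(p)\le\eta_j,\qquad e_j(q)\le e_{j+1}(q)+1\le\eta_j+1\le\eta_{j-1}.\tag{3}$$
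So S1 holds. For S2 there are three cases.

- Positions $j$ and $j+1$ lie in one block, whose head precedes $p$. We keep all blocks.
- They lie in one block $[j,i']$. We split it into $[j,j]$ and $[j+1,i']$. The first block has head $q$ and is valid by (3). The second has the same head and the same last position as the old block.
- They lie in different blocks $[i,j]$ and $[j+1,i']$. We replace these by $[i,j-1]$, omitted if empty, and $[j,i']$. The first block has only lost its last position. The second has kept its head and its last position.

(b) Since $A<\eta_j$ for all $j\le R$, the processor can be moved to the end by swaps as in (a). We then delete the last position of the last block.

(c) The new processor forms a block by itself. Its load is at most $A+1\le\eta_{R+1}+1\le\eta_R$, which gives both S1 and S2. □

**Lemma 8.** *Suppose that Steps 1 and 2 have been executed with $\lambda=1$, and that $q_1,\dots,q_R$ is safe. Then at most $s$ processors are late.*

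**Proof.** Only rich processors can be late. Since Step 2 has ended,
$$q_i\succ q_{i+1}\quad\text{or}\quad l(q_i)>\eta_i\qquad(1\le i<R).\tag{4}$$
Let $q_j$ be late, and take the largest $i<j$ with $q_j\succ q_i$. Then $q_{i+1}\succ q_i$, so
$$l(q_j)\ge l(q_i)>\eta_i\ge\eta_{j-1}.$$
Downward induction with (4) shows that each of $q_1,\dots,q_j$ has load greater than $\eta_{j-1}$.

Now let a block $[i,i']$ contain $y\ge1$ late processors. The first of them has position $j\le i'-y+1$, so
$$l(q_i)>\eta_{j-1}\ge\eta_{i'}+yg.$$
By S2, the head $q_i$ carries weight more than $yg-1\ge y(g-1)$ that the optimum assigns to rich processors. The optimum assigns them weight at most $R<k$ in all. Summing over the blocks, we find that fewer than $k/(g-1)=s+1$ processors are late. □

We now prove by induction that, after each command and the ensuing update, all loads are at most $2A$ and the rich processors form a safe prefix of the list.

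Let $q_1,\dots,q_R$ be this prefix before a command. If a new task is assigned to $q_j$ with $j\le R$, its type is contained in $\{q_1,\dots,q_j\}$. Hence $e_i(q_j)$ does not change for $i\ge j$. No other command increases a quantity that appears in S1 or S2. So the sequence is still safe after the command, and by (2),
$$l(q_j)\le\eta_{j-1}+j\le A+gk+1=2A\qquad(j\le R).$$
Every other processor has load at most $A+1\le2A$.

If no processor is now rich, nothing remains to be proved. Otherwise $\lambda=1$. Step 1 changes the sequence of rich processors by at most one operation (b) or (c), and Step 2 changes it by operations (a). By Lemma 7 the result is safe, and by Lemma 8 Step 3 does nothing. This completes the induction and the proof of Theorem 6. □

## 4. A lower bound for algorithms with bounded memory

The next theorem is the counterpart of both Theorem 3 and Theorem 6.

**Theorem 9.** *Suppose that all pairs are allowed as types. Let $T\ge n^9$, and let $\mathcal A$ be a deterministic algorithm that uses $b$ bits. There is an unweighted instance $\sigma$ of length at most $T$, all of whose types are pairs, such that $\mathsf{opt}(\sigma)=1$ and*
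$$l_{\mathcal A}(\sigma)=\Omega\left(\sqrt n+\min\left\{\Big(\frac{n^2}{b+1}\Big)^{1/3},\ \Big(\frac{n\log_nT}{b+1}\Big)^{1/2}\right\}\right).$$
*The implied constant is absolute.*

The adversary loads processors one after another, each as heavily as possible. After that, the algorithm must send any task shared by two of them to the more recent one, so it must know the order in which they were loaded. With few bits, it has to read most of this order from the loads. This forces the loads to be far apart, and so the largest of them is large.

### 4.1. Saturated plays

A *play* is an unweighted instance whose types are pairs, together with an off-line assignment, called the *witness*, that never has two alive tasks on one processor. A processor is *free* after a play if the witness has no alive task on it.

A play *extends* a play $H$ if it begins with $H$, witness included, and deletes none of the tasks alive at the end of $H$. The *size* of the extension is the number of further commands. Its *added tasks* are those created by these commands and alive at the end. Its *gain* is the number of added tasks.

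Let $c-1$ be the largest load of $\mathcal A$ over all plays of length at most $T$. Then $c\ge2$, and it suffices to prove the stated bound for $c$. Put
$$k=\Big\lfloor\frac n{4c}\Big\rfloor,\qquad m=\min\Big\{k,\ \Big\lfloor\frac{\log_nT}3\Big\rfloor-2\Big\},\qquad\tau_j=n^{3(m+1-j)}.$$
If $k=0$, then $c>n/4$ and we are done. So assume $k\ge1$. Then $n\ge8$, $c\le n/4$, $m\ge1$ and $\tau_{-1}\le T$. Moreover,
$$2n+\sum_{i=j+1}^m n^2\tau_i\le 2n+\frac{2\tau_j}{n}\le\tau_j\qquad(-1\le j\le m).\tag{5}$$

Fix a set $D$ of $k$ processors. We shall define certain sequences $\pi$ of at most $m$ distinct processors outside $D$ to be *admissible*, and construct a play $H_\pi$ for each of them. We also write $\pi$ for the set of terms of the sequence. We write $F(\pi)$ for the set of processors outside $D\cup\pi$ that are free after $H_\pi$.

**Stage 0.** The empty sequence is admissible. A *candidate* for it is an extension of the empty play whose added tasks are all in $D$ for $\mathcal A$ and outside $D$ for the witness.

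Choose a *budget* $t\le(n^2-1)\tau_0$ such that the best gain of a candidate of size at most $t$ equals the best gain of a candidate of size at most $t+\tau_0$. Let $H_\emptyset$ be a candidate of size at most $t$ with this gain.

**Stage $j$, for $1\le j\le m$.** Let $\pi$ be admissible of length $j-1$. For each $q\in F(\pi)$, the sequence $\pi q$ is admissible. A *candidate* for $\pi q$ is an extension of $H_\pi$ whose added tasks are all on $q$ for $\mathcal A$ and outside $D\cup\pi q$ for the witness. Let $\gamma_t(q)$ be the best gain of such a candidate of size at most $t$.

Choose a single *budget* $t\le(n^2-1)\tau_j$, depending only on $\pi$, such that
$$\gamma_t(q)=\gamma_{t+\tau_j}(q)\qquad\text{for all }q\in F(\pi).$$
Let $H_{\pi q}$ be a candidate of size at most $t$ with gain $\gamma_t(q)$, and denote this gain by $a(\pi q)$.

We check that the budgets exist. By (5) with $j=-1$, the plays involved have length at most $T$. Thus, for $0\le t\le n^2\tau_j$, each $\gamma_t(q)$ is a nonnegative integer less than $c$, and it is nondecreasing in $t$. The sum over $q$ is less than $n^2$, so it takes the same value at two consecutive multiples of $\tau_j$. Each summand then does so too. The same argument works at Stage 0, where gains are less than $kc$.

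The construction has the following immediate properties.

- After $H_\pi$, all processors of $D\cup\pi$ are free, and $\mathcal A$ has no load outside $D\cup\pi$.
- If $\pi=p_1\cdots p_j$, the load of $p_i$ after $H_\pi$ is $a(p_1\cdots p_i)$.
- We have $F(\pi q)\subseteq F(\pi)$ and $|F(\pi)|\ge n-(k+m)c\ge n/2$.

**Lemma 10.**

(a) *If $\pi\zeta q$ is admissible, where $\zeta$ is a sequence and $q$ is a processor, then $a(\pi\zeta q)\le a(\pi q)$.*

(b) *Let $\pi=p_1\cdots p_j$ be admissible. Let $H$ be an extension of $H_\pi$ of size at most $k$, after which $p_i$ is free. If $u\in D\cup\{p_1,\dots,p_{i-1}\}$, then $\mathcal A$ assigns to $p_i$ a unit task of type $\{u,p_i\}$ created right after $H$.*

**Proof.** A play never has more than $n$ alive tasks, so deleting any set of them takes at most $n$ commands.

(a) We may assume that $\zeta$ is nonempty. Continue $H_{\pi\zeta q}$ by deleting the tasks that $\mathcal A$ has on the processors of $\zeta$. The result is a candidate for $\pi q$ with gain $a(\pi\zeta q)$.

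The stage that loads the first term of $\zeta$ stays within the budget chosen for $\pi$, which is also the budget used for $\pi q$. By (5), the later stages and the deletions take at most $\tau_{|\pi|+1}$ further commands. By the choice of the budget, the gain is at most $a(\pi q)$.

(b) Suppose that $\mathcal A$ assigns the task to $u$, and let the witness assign it to $p_i$. Let $\pi'$ be the prefix of $\pi$ that ends with $u$, or the empty sequence if $u\in D$. Delete all other alive tasks created after $H_{\pi'}$.

Since $p_i\notin D\cup\pi'$, the result is a candidate for $\pi'$, and its gain exceeds that of $H_{\pi'}$ by one. By (5) and $k+1\le n$, its size exceeds the budget by at most $\tau_{|\pi'|}$. This contradicts the choice of the budget. □

As a first consequence, take any $q\in F(\emptyset)$. After $H_q$, create one task of type $\{d,q\}$ for each $d\in D$, and let the witness assign it to $d$. By Lemma 10(b), all these tasks go to $q$. Hence
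$$c>k.\tag{6}$$

### 4.2. Counting orders

So far we have not used the bound on memory. For admissible $\pi$ with $|\pi|<m$, let
$$\Phi(\pi)=\sum_{q\in F(\pi)}a(\pi q).$$
Then $0\le\Phi(\pi)<nc$. Put $r=b+60$.

**Lemma 11.** *If $\pi$ is admissible and $|\pi|+r\le m$, there is an admissible sequence $\pi\zeta$ with $|\zeta|<r$ and*
$$\Phi(\pi\zeta)\le\Phi(\pi)-nk/240.$$

**Proof.** For $\zeta=z_1\cdots z_r$ with $\pi\zeta$ admissible, define
$$\delta_i=a(\pi z_i)-a(\pi z_1\cdots z_i).$$
By Lemma 10(a), each $\delta_i$ is nonnegative. Call $\zeta$ *flat* if $\sum_i\delta_i\le kr/60$. We first show that there are few flat sequences.

Let $\theta=\lceil k/r\rceil$. Extend $H_{\pi\zeta}$ by creating, for each $i$, exactly $\delta_i\bmod\theta$ tasks of types $\{d,z_i\}$. Use a different $d\in D$ for every task, and let the witness assign the task to $d$. This is possible because at most $r(\theta-1)\le k$ tasks are needed.

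All the $z_i$ stay free, and by Lemma 10(b) each of these tasks goes to its $z_i$. In the resulting play $H^\zeta$, the load of $z_i$ is therefore
$$a(\pi z_i)-\theta\lfloor\delta_i/\theta\rfloor .$$
All other loads are the same as after $H_\pi$.

The *signature* of $\zeta$ consists of three items:

- the set $Z=\{z_1,\dots,z_r\}$;
- the function $z_i\mapsto\lfloor\delta_i/\theta\rfloor$ on $Z$;
- the state of $\mathcal A$ after $H^\zeta$.

The signature determines both the loads and the state after $H^\zeta$, and hence the response of $\mathcal A$ to any new task. By Lemma 10(b), a task of type $\{u,v\}\subseteq Z$ goes to whichever of $u$ and $v$ comes later in $\zeta$. So the signature determines $\zeta$.

If $\zeta$ is flat, the values of the function in its signature are nonnegative integers with sum at most $r^2/60$. Using $r\ge60$ and $r!\ge(r/\mathrm e)^r$, the number of flat sequences is at most
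$$2^b\binom nr\binom{\lfloor r^2/60\rfloor+r}{r}\le2^b\,\frac{n^r(r^2/30)^r}{(r!)^2}\le2^b\Big(\frac{\mathrm e^2n}{30}\Big)^r.$$

Now choose $\zeta$ at random, taking each $z_i$ uniformly from $F(\pi z_1\cdots z_{i-1})$. Every outcome has probability at most $(2/n)^r$. Since $\mathrm e^2/15<1/2$, the probability that $\zeta$ is flat is at most $2^{b-r}\le1/2$.

It follows that $\mathbb E\sum_i\delta_i\ge kr/120$, and so $\mathbb E\,\delta_i\ge k/120$ for some $i$. Fix an outcome $\zeta'$ of $z_1\cdots z_{i-1}$ for which the conditional expectation of $\delta_i$ is at least $k/120$. Since $F(\pi\zeta')\subseteq F(\pi)$ and gains are nonnegative,
$$\Phi(\pi)-\Phi(\pi\zeta')\ge\sum_{q\in F(\pi\zeta')}\big(a(\pi q)-a(\pi\zeta'q)\big)\ge\frac n2\cdot\frac k{120}.\qquad\square$$

**Proof of Theorem 9.** Starting from the empty sequence, we can apply Lemma 11 successively $\lfloor m/r\rfloor$ times. Hence $c>\lfloor m/r\rfloor k/240$. Together with (6), this gives
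$$c>\frac{km}{480\,r}.$$
We have $k\ge n/(8c)$, so (6) yields $c=\Omega(\sqrt n)$. If $m=k$, the displayed inequality yields $c^3=\Omega(n^2/r)$. Otherwise $m\ge(\log_nT)/12$, and it yields $c^2=\Omega(n\log_nT/r)$. Since $r\le60(b+1)$, the theorem follows. □

**Corollary 12.** *Consider the general case with weighted tasks.*

(a) *For every $T\ge n^9$, on instances of length at most $T$, both the greedy algorithm and the best deterministic memoryless algorithm have ratio $\Theta(\min\{n^{2/3},\sqrt{n\log_nT}\})$.*

(b) *For $1\le b\le\sqrt n$ and unrestricted length, the best ratio of a deterministic algorithm that uses $b$ bits is $\Omega((n^2/b)^{1/3})$ and $O((n^2\log n/b)^{1/3})$.*

**Proof.** Part (a) follows from Theorem 3 and from Theorem 9 with $b=0$. For (b), apply Theorem 9 with $T$ sufficiently large, and Theorem 6 with $s=\lfloor b/(2\lceil\log_2(n+1)\rceil)\rfloor$. □

## 5. The sub-greedy\* algorithm in the general case

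A sub-greedy\* algorithm keeps a counter for each processor and each class. This is too much memory for Theorem 9 to give more than $\Omega(\sqrt n)$, so we argue directly.

**Theorem 13.** *Suppose that all pairs are allowed as types. For every sub-greedy\* algorithm, with any number of classes and any deterministic rule for ties, there is an unweighted instance $\sigma$ whose types are pairs, with $\mathsf{opt}(\sigma)\le3$, on which the algorithm has cost $\Omega(n^{2/3})$.*

**Proof.** In this proof, plays may have any length, and the witness may have up to three alive tasks on a processor. Let $n$ be large, and suppose that an integer $c\le n^{2/3}$ exceeds every load of the algorithm on every play. We show that $c^{3/2}>n/1600$, which proves the theorem.

Call a pair $x$ *pruned* if $|U(x)|=1$. For each $p$, fewer than $c$ pairs $\{p,q\}$ satisfy $U(\{p,q\})=\{p\}$, because we can create one task for each of them and let the witness assign it to $q$. Thus fewer than $nc$ pairs are pruned.

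*Choosing the set $D$.* Put each processor into $D$ independently with probability $\rho=1/(100c)$. Let $\deg_\kappa(p)$ be the number of pairs of class $\kappa$ that contain $p$. Let $\beta_\kappa(p)$ be one plus the number of these pairs whose other element is in $D$.

A binomial variable $X$ with parameters $N$ and $\rho$ satisfies $\mathbb E[1/(1+X)]\le1/(\rho(N+1))$. By Markov's inequality, the event
$$\beta_\kappa(p)<\deg_\kappa(p)/(10^4c)$$
therefore has probability at most $1/100$. Call a pair of class $\kappa$ *weak* if this event holds at one of its elements.

The expected number of weak pairs is at most $n^2/100$. By Markov's inequality again, we can fix $D$ so that $|D|\le3n/(100c)$ and at most $3n^2/100$ pairs are weak.

*Saturating $D$.* Consider the plays at whose end all alive tasks are in $D$ for the algorithm and on distinct processors outside $D$ for the witness. Such a play ends with at most $(c-1)|D|$ alive tasks. Let $H$ be one with the most alive tasks, and let $F$ be the set of processors outside $D$ that are free after $H$. Then $|P\setminus F|\le c|D|\le3n/100$. We have the following property.

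**(∗)** Let $d\in D$ and $q\in F$. If, after an extension of $H$, the witness has at most two tasks on $q$, then the algorithm assigns a new task of type $\{d,q\}$ to $q$.

Indeed, otherwise we let the witness assign the task to $q$ and delete all other tasks created after $H$. This contradicts the choice of $H$.

*Choosing the target.* Let $G_\kappa$ be the graph on $F$ whose edges are the pairs of class $\kappa$ that are neither pruned nor weak. For large $n$, these graphs together have at least
$$\binom n2-nc-\frac{6n^2}{100}\ge\frac{n^2}4$$
edges.

Let $d_\kappa(p)$ be the largest minimum degree of a subgraph of $G_\kappa$ that contains $p$. Repeatedly deleting a vertex of minimum degree shows that $\sum_pd_\kappa(p)\ge|E(G_\kappa)|$. Hence we can fix $p\in F$ with
$$\sum_\kappa d_\kappa(p)\ge n/4.$$

*Loading the target.* We extend $H$, treating one after another the classes with $d_\kappa(p)\ge1$. For such a class, write $\Delta=d_\kappa(p)$, and let $K$ be a subgraph of $G_\kappa$ of minimum degree $\Delta$ that contains $p$. Put
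$$\beta=\Big\lceil\frac{\Delta}{10^4c}\Big\rceil,\qquad L=\Big\lceil\frac{\Delta}{400\sqrt c}\Big\rceil.$$
No edge of $K$ is weak, so each vertex of $K$ forms pairs of class $\kappa$ with at least $\beta-1$ members of $D$. Moreover,
$$L\lceil L/\beta\rceil\le\Delta.\tag{7}$$
This is clear if $L=1$. Otherwise $L\le\Delta/(200\sqrt c)$, and so $L+L^2/\beta\le\Delta/200+\Delta/4$.

The following procedure Raise$(u,y)$ brings the $\kappa$-load of a vertex $u$ of $K$ from 0 to $y$. For $a=0,\dots,y-1$, it performs these steps.

1. Choose a neighbor $q$ of $u$ in $K$ that is not the processor of a pending call and on which the witness has no task of class $\kappa$.
2. Call Raise$(q,\max\{0,a-\beta+1\})$.
3. Bring the $\kappa$-load of $q$ to $a$ with at most $\beta-1$ tasks of class $\kappa$ and types $\{d,q\}$, for distinct $d\in D$. The witness assigns each task to its $d$. By (∗), the algorithm assigns them to $q$.
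4. Create tasks of type $\{u,q\}$, which the witness assigns to $q$, until the algorithm assigns one to $u$. Both $\kappa$-loads are $a$ and the pair is not pruned, so two tasks suffice.
5. Delete all tasks that the algorithm has on $q$.

We run Raise$(p,L)$. Whenever Step 1 is reached, the second arguments of the pending calls are positive and decrease by at least $\beta$ from one call to the next. So at most $\lceil L/\beta\rceil$ calls are pending. Within $F$, only their processors carry tasks of class $\kappa$, and each carries at most $L-1$ of them.

By (7), Step 1 thus excludes at most $\Delta$ vertices of $K$, one of which is $u$ itself. Hence a suitable neighbor $q$ exists, and its load is zero.

We next check the witness. Each finished class leaves behind only tasks of distinct types $\{p,q\}$, assigned to $q$ by the witness. All finished classes together therefore put at most one witness task on each processor. The current class adds at most two, and it has none on $q$ during Step 3. So we obtain a play, and the use of (∗) is justified.

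At the end, the load of $p$ is at least
$$\sum_\kappa\frac{d_\kappa(p)}{400\sqrt c}\ge\frac n{1600\sqrt c}.$$
This load is less than $c$, and the theorem follows. □

**Remark 14.** The proofs of Theorems 9 and 13 apply unchanged when all tasks have any common weight $w$. Taking $w$ large shows that, for weighted tasks, both lower bounds remain valid if an additive constant is allowed in the definition of the competitive ratio.

## 6. Conclusions and open problems

In the general case, the gap between greedy and Robin-Hood is due to the absence of history. Access to all loads does not remove it, nor does pruning the graph or splitting the types into classes. On the other hand, the gap exceeds a constant factor only on instances that contain tasks of superpolynomial duration.

Three questions remain. The first is whether the factor $\log^{1/3}n$ in Corollary 12(b) can be removed. The second is whether Theorem 9 is tight when memory and length are both limited; we have matched it only for constant memory and, up to that factor, for unrestricted length. The third is whether the trade-off of Theorem 6 can be attained by an algorithm that, like those of [8], consults only the processors able to serve the current task.
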